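# A Berry–Esseen Theorem for the Best Constant Re-Balanced Portfolio with Many Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known limit law of the best constant re-balanced portfolio (BCRP) refers to a fixed market and has no error bound. Here, the law of the BCRP based on $n$ observations of $N$ risky assets is compared with the law of the solution of a Gaussian quadratic program over the simplex. The price relatives are assumed to be independent and identically distributed, and the returns deflated by the log-optimal portfolio must have finite sixth moments and a positive definite covariance matrix. The error is at most
$$C\kappa^{-7}s^{7/2}\log^{16}(n(N+1))/\sqrt n,$$
uniformly over all convex sets and all events concerning the set of selected assets. The constant $C$ is absolute, $\kappa$ is a normalized smallest eigenvalue, and $s\le 1+\min\{N,\sigma\sqrt n\}$, where $\sigma$ measures the size of one-period returns. Thus $N$ may far exceed $n$, and the log-optimal portfolio need be neither sparse nor away from the boundary. The order $n^{-1/2}$ cannot be improved. For bounded returns and bounded Sharpe ratios, a similar bound holds for the mean-variance estimator.

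**Keywords:** Berry–Esseen bound, best constant re-balanced portfolio, high dimensions, log-optimal portfolio, short-selling constraints.

**JEL Subject Classification:** C13, G11

## 1. Motivation

The BCRP $w_n^*$ is the sample counterpart of the log-optimal portfolio (LOP) $w^*$. Building on Geyer (1994), Frahm (2020, Theorem 7) shows that $\sqrt n(w_n^*-w^*)$ converges weakly to the maximizer of a Gaussian quadratic function over the tangent cone of the simplex at $w^*$. The market is held fixed, and assets with a binding constraint are removed beforehand.

He also finds that such limits are poor approximations in realistic situations. For the mean-variance estimator (MVE), he therefore replaces the cone by the rescaled simplex. This finite-sample correction is checked by simulation for two risky assets and then applied to as many as 1000. No error bound is given.

This work supplies such a bound for independent and identically distributed (i.i.d.) observations. Under the moment and eigenvalue assumptions of Section 2, the main conclusions are these:

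(i) The corrected approximation of the BCRP has an error of order $n^{-1/2}$, up to powers of $\log n$, $\log N$, $1/\kappa$ and an effective number of assets $s$. The position of the LOP is unrestricted, and no asset has to be removed.

(ii) The bound covers all convex sets. It also covers the total variation distance between the laws of the set of selected assets.

(iii) If $\kappa$ is bounded below and $\sigma^2n$ is bounded, the approximation is valid whenever $\log N=o(n^{1/32})$. This corresponds to sampling a fixed calendar period ever more finely.

(iv) For bounded returns and Sharpe ratios, the MVE obeys a similar bound.

Several lines of earlier work are close. Shao and Zhang (2022) obtain Berry–Esseen bounds for smooth M-estimators with a normal limit. That setting does not cover laws that charge the faces of a constraint set. Imaizumi and Otsu (2020) approximate general M-estimators by maximizers of Gaussian processes under entropy conditions.

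For sums of random vectors, Bentkus (2003) treats convex sets with polynomial dependence on the dimension. Chernozhukov et al. (2017) obtain logarithmic dependence for rectangles and sparsely convex sets. Lopes (2022) and Chernozhukov et al. (2023) reach nearly $n^{-1/2}$ for rectangles. The events needed here are unions of convex sets, one for each face, and applying those theorems face by face would multiply the error by the number of faces.

Finally, the inequality of Ming et al. (2026) for two assets and the mixture risk bounds of Compton et al. (2026) are finite-sample results for related problems, but they do not approximate the law of the weights. I know of no earlier bound of the present kind for the BCRP.

The proof uses the recursive Lindeberg method of Bergström (1945), in a form close to Lopes (2022). Changing variables through the optimality conditions is familiar from the Lasso (Zhou, 2014). The link between the dimension of the selected face and Gaussian calculus appears in Meyer and Woodroofe (2000) and Bellec and Zhang (2021). The additional ingredients are smoothing and boundary estimates that hold for all small faces together.

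Section 2 fixes the setting, and Section 3 studies the Gaussian approximation. Section 4 proves the main theorem, and Section 5 transfers it to the MVE. Section 6 discusses sharpness and limitations, and Section 7 concludes. One calculation is deferred to the appendix.

## 2. Basic Assumptions and Notation

There are a riskless Asset 0 and $N\ge1$ risky assets. The vector $X_t\in(0,\infty)^{N+1}$ contains the discounted price relatives of Period $t$, so that $X_{0t}=1$. Put $R_t=X_t-\mathbf 1$ and
$$\mathcal S=\{w\in\mathbb R^{N+1}:w\ge\mathbf 0,\ \mathbf 1'w=1\}.$$
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are always computed from the components $1,\dots,N$.

**A1.** The vectors $X_1,\dots,X_n$ are independent copies of a vector $X$ whose components have integrable logarithms.

The LOP $w^*$ maximizes $\mathbf E(\log w'X)$ over $\mathcal S$. By Cover and Thomas (1991, Theorem 15.2.1),
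$$\mathbf E(X_i/w^{*\prime}X)\le1,\qquad\text{with equality if }w_i^*>0. \tag{1}$$
A BCRP $w_n^*$ is any measurable maximizer of $\sum_t\log w'X_t$ over $\mathcal S$. It need not be unique.

Define the deflated returns $U=(X-\mathbf 1)/w^{*\prime}X$, and likewise $U_t$. Then $U_0=0$ and $w'X/w^{*\prime}X=1+(w-w^*)'U$ for all $w\in\mathcal S$.

**A2.** The number $\sigma:=(\mathbf E\|U\|_\infty^6)^{1/6}$ is finite.

**A3.** The covariance matrix of $(U_1,\dots,U_N)$ has smallest eigenvalue $\kappa\sigma^2>0$.

Note that $\kappa\le1$. **A2** is automatic if the LOP holds every asset. No bound on the largest eigenvalue is imposed, so common factors are allowed. Put
$$L=\log(n(N+1)),\qquad\theta=\sigma\sqrt n,\qquad d_i=\frac{\sqrt n}{\sigma}\Big(1-\mathbf E\frac{X_i}{w^{*\prime}X}\Big)\ge0 .$$
The set $J=\{i\ge1:d_i\le L^2\}$ consists of the risky assets that are not clearly dominated. The *effective number of assets* is
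$$s=1+\min\{|J|,\theta\}.$$

For a nonempty $F\subseteq\{0,\dots,N\}$, let $\mathcal S_F$ be the set of portfolios whose support is exactly $F$.

**Definition 1.** *A set $B\subseteq\mathcal S$ is facewise convex if every $B\cap\mathcal S_F$ is convex. The class of facewise convex Borel sets is denoted by $\mathcal B$.*

This class contains all convex Borel sets and all unions of the sets $\mathcal S_F$.

**Definition 2.** *With $\Xi\sim\mathcal N(\mathbf 0,\mathbf{Var}(U))$, the Gaussian portfolio is*
$$w_n^\diamond=\arg\max_{w\in\mathcal S}\ (w-w^*)'\Big(\mathbf E(U)+\frac{\Xi}{\sqrt n}\Big)-\frac12(w-w^*)'\mathbf{Var}(U)(w-w^*).$$

This is Frahm's correction, adapted to the BCRP. The term $\mathbf E(U)$ accounts for dominated assets.

The letter $C$ denotes absolute constants that may change from line to line. One absolute constant $C_0\ge1$ is fixed in (10) below. The final bounds are trivial for bounded $n$, so we assume $L\ge\max\{12,2C_0\}$. A centered Gaussian vector with variances at most 1 then exceeds $L$ in $\|\cdot\|_\infty$ with probability at most $1/n$. Finally, let
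$$\tau=\min\{2\theta,\ 16C_0(|J|+1)L/\kappa\},\qquad k=\lceil3(\tau+1)L\rceil .$$
Then
$$k\le4(2\theta+1)L\qquad\text{and}\qquad k\le CsL^2/\kappa. \tag{2}$$

## 3. The Gaussian Portfolio

### 3.1. Faces and Optimality Conditions

Let $\eta_t=U_t/\sigma$, $\mu=\mathbf E(\eta_t)$ and $Q=\mathbf{Var}(\eta_t)$. The entries of $\mu$ and $Q$ lie in $[-1,1]$, and $x'Qx\ge\kappa\|x\|_2^2$. We identify $\mathbb G=\{g\in\mathbb R^{N+1}:g_0=0\}$ with $\mathbb R^N$.

Put $\mathcal K=\theta\mathcal S$, $\mathcal K_F=\theta\mathcal S_F$ and $v^*=\theta w^*$. For $g\in\mathbb G$, let $v(g)$ maximize
$$(v-v^*)'(\sqrt n\mu+g)-\tfrac12(v-v^*)'Q(v-v^*) \tag{3}$$
over $\mathcal K$, and let $F(g)$ be its support. Then $\theta w_n^\diamond$ has the law of $v(Z)$, where $Z\sim\mathcal N(\mathbf 0,Q)$.

Let $T_F$ be the space of vectors supported on $F$ whose components sum to zero. Let $v^F(g)$ maximize (3) over the affine hull of $\mathcal K_F$. At this point, the components of the gradient that belong to $F$ have a common value. For $i\notin F$, let $\nu_i^F(g)$ be this value minus the $i$th component of the gradient. The optimality conditions give three facts:

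- **(P1)** $F(g)=F$ if and only if $v^F(g)\in\mathcal K_F$ and all $\nu_i^F(g)\ge0$. In that case $v(g)=v^F(g)$.
- **(P2)** Both $v^F(g)$ and $\nu_i^F(g)+g_i$ are affine functions of $(g_j)_{j\in F}$ alone.
- **(P3)** For $y\in T_F$, adding $Qy$ to $g$ adds $y$ to $v^F$ and leaves $\nu^F$ unchanged.

**Lemma 1.** *Let $x\in\mathcal K-v^*$. Then $\mu'x\le0$ and $\|x\|_1\le2\theta$. If moreover $x'(\sqrt n\mu+g)\ge0$ for some $g\in\mathbb G$ with $\|g\|_\infty\le C_0L$, then*
$$\sqrt n|\mu'x|\le C_0L\|x\|_1\qquad\text{and}\qquad\kappa\|x\|_1^2\le4|J|\,x'Qx .$$

*Proof:* The bound $\|x\|_1\le2\theta$ is clear. We have $-\sqrt n\mu'x=\sum_{i=0}^Nd_ix_i$, and every term is nonnegative by (1). Under the additional hypothesis, this sum is at most $C_0L\|x\|_1$.

For a risky asset outside $J$, we have $d_i>2C_0L$. These assets therefore carry at most half of $\|x\|_1$, and so $\|x\|_1\le2|J|^{1/2}\|x\|_2$. Q.E.D.

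### 3.2. The Number of Selected Assets

**Lemma 2.** *We have*
$$\mathbb P(|F(Z)|>k)\le\frac2n\qquad\text{and}\qquad\mathbb P\big(|F(Z)|\ge2,\ \|Z\|_\infty\le2L\big)\le C\theta L .$$

*Proof:* Write $x(g)=v(g)-v^*$. For $a>0$, consider the map $\Psi(g)=g+aQx(g)$.

This map is injective. Indeed, maximize (3), with $\Psi(g)$ in place of $g$, over the simplex dilated about $v^*$ by the factor $1+a$. At $v^*+(1+a)x(g)$, the gradient and the normal cone are those of the original problem at $v(g)$, so this point is the solution. Hence $\Psi(g)$ determines $x(g)$, and thus $g$.

On $\{F(g)=F\}$ the map is affine. By (P3), the derivative of $g\mapsto Qv^F(g)$ is a projection of rank $|F|-1$. The Jacobian of $\Psi$ is therefore $(1+a)^{|F|-1}$. A change of variables in the Gaussian integral gives, with $x=x(Z)$,
$$\mathbf E\Big[(1+a)^{|F(Z)|-1}\exp\Big(-a\,x'Z-\frac{a^2}2x'Qx\Big)\Big]\le1. \tag{4}$$

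Suppose that $\|Z\|_\infty\le L$. Comparing $v(Z)$ with $v^*$ gives
$$\tfrac12x'Qx\le x'(\sqrt n\mu+Z)\le L\|x\|_1,$$
and Lemma 1 then yields $\|x\|_1\le\tau$. Taking $a=1$ in (4), we obtain
$$\mathbb P(|F(Z)|>k,\ \|Z\|_\infty\le L)\le2^{-k}e^{2\tau L}\le1/n .$$
This proves the first claim.

For the second, take $a=1/(\theta L)$ and use $\|x\|_1\le2\theta$ and $x'Qx\le4\theta^2$. On $\{\|Z\|_\infty\le2L\}$, the exponential in (4) is then at least $e^{-6}$. Q.E.D.

### 3.3. Stability

Let $B\subseteq\mathcal K$ be facewise convex, write $B_F=B\cap\mathcal K_F$, and let $c\ge0$. Define
$$A(B,c)=\bigcup_{|F|\le k}\big\{g\in\mathbb G:\ v^F(g)\in B_F,\ \nu_i^F(g)\ge c\text{ for all }i\notin F\big\}.$$
By (P1), the pieces of this union are disjoint, and
$$A(B,0)=\{g:v(g)\in B,\ |F(g)|\le k\}.$$
Let $\mathcal A$ be the class of all sets $A(B,c)$. The pieces are convex and hence Lebesgue measurable. For a random vector $H$ with a density on $\mathbb G$, put
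$$\rho(H)=\sup_{A\in\mathcal A}|\mathbb P(H\in A)-\mathbb P(Z\in A)| .$$

Let $\partial_rA$ be the set of all $g$ such that the open $\|\cdot\|_\infty$-ball of radius $r$ about $g$ either meets both $A$ and its complement or contains a point $g'$ with $|F(g')|>k$. This set is open. A point within distance $r_1$ of $\partial_rA$ belongs to $\partial_{r+r_1}A$.

The next lemma is proved in the appendix.

**Lemma 3.** *Let $A\in\mathcal A$ have pieces $A_F$. Let $\epsilon$ be standard normal on $\mathbb G$ and $\delta>0$. Put $u_F(g)=\mathbb P(g+\delta\epsilon\in A_F)$ and $u=\sum_Fu_F$. For all $g,b\in\mathbb G$ and all $b_F\in\mathbb G$ with $\|b_F\|_\infty\le1$, the directional derivatives satisfy*
$$\sum_F|\partial_{b_F}u_F(g)|\le\frac{CkL^{3/2}}\delta, \tag{5}$$
$$|\partial_b^3u(g)|\le\frac{C\|b\|_\infty^3}{\delta^3}\Big(k^{3/2}L^3\,1\{g\in\partial_{\delta L}A\}+\frac1n\Big). \tag{6}$$

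**Lemma 4.** *Put $\gamma=k^2L^2\kappa^{-3/2}$. For every $A\in\mathcal A$, every $r>0$ and every $H$ with a density,*
$$\mathbb P(H\in\partial_rA)\le C(\gamma r+1/n)+3\rho(H).$$

*Proof:* Let $O_F$ be the closed $\|\cdot\|_1$-unit ball of $T_F$. Define the facewise convex sets $B^{+r}$ and $B^{-r}$ by
$$B_F^{+r}=(B_F+rO_F)\cap\mathcal K_F,\qquad B_F^{-r}=\{v:v+rO_F\subseteq B_F\}.$$

*Step 1: Reduction to layers.* Let $|F|\le k$ and $\|\Delta\|_\infty\le r$. The increment $y=v^F(g+\Delta)-v^F(g)$ satisfies
$$\kappa\|y\|_1^2/k\le y'Qy=y'\Delta\le r\|y\|_1 .$$
Thus $\|y\|_1\le kr/\kappa$. Each $\nu_i^F$ changes by at most $2(r+\|Qy\|_\infty)\le r':=4kr/\kappa$.

For $A=A(B,c)$, put
$$A_1=A(\mathcal K^{-r'},r'),\qquad A_2=A(B^{+r'},(c-r')^+),\qquad A_3=A(B^{-r'},c+r')\subseteq A_2 .$$
If $g\in A_1$, the support is constant on the ball of radius $r$ about $g$ and has at most $k$ elements. If in addition $g\in A_3$, the ball lies in $A$. If instead $g\notin A_2$, the ball misses $A$. Therefore
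$$\mathbb P(H\in\partial_rA)\le\mathbb P(Z\notin A_1)+\mathbb P(Z\in A_2\setminus A_3)+3\rho(H).$$

We also have $(B^{+r})^{-3r}\subseteq B^{-r}$. To see this, suppose $v+3rO_F\subseteq B_F+rO_F$. Comparing support functions shows that $v+2rO_F$ lies in the closure of $B_F$, and hence $v+rO_F\subseteq B_F$.

In view of Lemma 2, it now suffices to prove the following two bounds for all facewise convex $B$, all $c\ge0$ and all $r>0$:
$$\mathbb P\big(Z\in A(\mathcal K,c)\setminus A(\mathcal K,c+r)\big)\le CrkL^{3/2}\kappa^{-1/2}, \tag{7}$$
$$\mathbb P\big(v(Z)\in B\setminus B^{-r},\ |F(Z)|\le k,\ \|Z\|_\infty\le L\big)\le CrkL^2. \tag{8}$$

*Step 2: Proof of (7).* If $0\in F$, let $b_F$ be the indicator vector of the complement of $F$. Otherwise, let $b_F$ be minus the indicator vector of $F$. In both cases $b_F\in\mathbb G$. Adding $ab_F$ to $g$ leaves $v^F$ unchanged and lowers every $\nu_i^F$ by $a$.

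By **A3**, $Z$ has the law of $Z'+\sqrt\kappa\,\epsilon$ with independent summands. Conditioning on $Z'$, inequality (5) bounds the derivative of $c\mapsto\mathbb P(Z\in A(\mathcal K,c))$ in absolute value by $CkL^{3/2}\kappa^{-1/2}$.

*Step 3: Proof of (8).* Only faces with $|F|\ge2$ contribute. Let $v\in B_F\setminus B_F^{-r}$ and $j\in F$. The set $v+rO_F$ lies in the convex hull of the points $v\pm2r(e_i-e_j)$ with $i\in F\setminus\{j\}$, where the $e_i$ are the unit vectors. One of these points is therefore outside $B_F$. Since $\sum_jv_j=\theta$,
$$1\{v\in B_F\setminus B_F^{-r}\}\le\sum_{\substack{i,j\in F\\ i\ne j}}\ \sum_\pm\frac{v_j}\theta\,1\{v\in B_F,\ v\pm2r(e_i-e_j)\notin B_F\}. \tag{9}$$

Fix $F$, $i$, $j$ and a sign, and put $e=e_i-e_j$. Condition on the line parallel to $Qe$ that contains $Z$, parametrized as $g+tQe$. By (P1) and (P3), the set $\{F(\cdot)=F\}$ either misses this line or meets it in a chord of length $m_{ij}=v_i+v_j$. This number is constant along the chord. The event on the right of (9) occupies an interval of length at most $2r$.

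The conditional log-density has derivative $-e'(g+tQe)$, and $\|Qe\|_\infty\le2$. Take any point of the chord with norm at most $L$. It lies in a subinterval of the chord of length $\min\{m_{ij},1/L\}$. On this subinterval the norm is at most $2L$, and the log-density varies by at most 4. The density at the chosen point is thus at most
$$e^4\,(1/m_{ij}+L)\ \mathbb P\big(F(Z)=F,\ \|Z\|_\infty\le2L\mid\text{line}\big).$$

Multiply by $2r$ and by $v_j/\theta\le m_{ij}/\theta$, integrate over the lines, and sum. Since $\sum_{i\ne j}(1+Lm_{ij})\le k^2+2kL\theta$, the left side of (8) is at most
$$Cr\,(k^2/\theta+kL)\ \mathbb P\big(|F(Z)|\ge2,\ \|Z\|_\infty\le2L\big)\le Cr\,(k^2/\theta+kL)\min\{1,\theta L\}.$$
The last step uses Lemma 2. By the first inequality in (2), this is at most $CrkL^2$. Q.E.D.

## 4. The Best Constant Re-Balanced Portfolio

### 4.1. Normal Approximation of the Quadratic Program

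Let $\xi_t=\eta_t-\mu$, $G=n^{-1/2}\sum_t\xi_t$ and $M=k^{3/2}L^{9/2}\kappa^{-3/2}$.

**Proposition 1.** *Let $\Delta$ be a random vector in $\mathbb G$ that may depend on the sample in any way. For every facewise convex Borel set $B\subseteq\mathcal K$ and every $r\ge0$,*
$$\big|\mathbb P(v(G+\Delta)\in B)-\mathbb P(v(Z)\in B)\big|\le\mathbb P(\|\Delta\|_\infty>r)+C\gamma\Big(r+\frac{ML^2}{\sqrt n}\Big).$$

*Proof:* Let $\zeta_1,\dots,\zeta_n$ be independent copies of $Z$, independent of the sample. Put
$$H_q=n^{-1/2}\Big(\sum_{t\le n-q}\xi_t+\sum_{t>n-q}\zeta_t\Big).$$
Thus $H_0=G$, and $H_n$ has the law of $Z$. Let $q_0=\lceil C_1M^2\rceil$, where the absolute constant $C_1$ is chosen below. If $q_0>n$, the assertion is trivial. Otherwise, define $\rho=\max_{q_0\le q\le n}\rho(H_q)$.

Fix $A\in\mathcal A$ and $q_0\le q<n$. The vectors $H_q$ and $H_{q+1}$ differ in one summand. Their common part has the law of $W+\delta\epsilon$, where $\delta^2=\kappa q/n$ and $W$ is independent of $\epsilon$. With $u$ as in Lemma 3,
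$$\mathbb P(H_q\in A)-\mathbb P(H_{q+1}\in A)=\mathbf Eu(W+\xi/\sqrt n)-\mathbf Eu(W+\zeta/\sqrt n).$$
Here $\xi$ and $\zeta$ are copies of $\xi_1$ and $\zeta_1$ that are independent of $W$. Their first two moments agree. By Taylor's formula and (6), the difference is bounded in absolute value by the sum over $b\in\{\xi,\zeta\}$ of
$$\frac{C}{(\kappa q)^{3/2}}\int_0^1\mathbf E\Big[\|b\|_\infty^3\Big(k^{3/2}L^3\,1\{W+ab/\sqrt n\in\partial_{\delta L}A\}+\frac1n\Big)\Big]\,da .$$

Let $\zeta'$ be a further independent copy of $Z$. The vector $W+\delta\epsilon+\zeta'/\sqrt n$ has the law of $H_{q+1}$ and is independent of $b$. With probability at least $1-2/n$, it lies within $2L\sqrt{q/n}$ of $W$. Lemma 4 therefore gives
$$\mathbb P\big(W+ab/\sqrt n\in\partial_{\delta L}A\mid b\big)\le C\gamma\Big(L\sqrt{q/n}+\frac{\|b\|_\infty}{\sqrt n}\Big)+3\rho .$$
For both choices of $b$, we have $\mathbf E\|b\|_\infty^j\le CL^{j/2}$ for $j\le4$. Consequently,
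$$|\mathbb P(H_q\in A)-\mathbb P(H_{q+1}\in A)|\le CMq^{-3/2}\big(\gamma L\sqrt{q/n}+\rho\big).$$
Summing over $q$ yields
$$\rho\le CM\gamma L^2/\sqrt n+CM\rho/\sqrt{q_0}.$$
Choose $C_1$ so large that the last term is at most $\rho/2$. Then $\rho\le CM\gamma L^2/\sqrt n$.

It remains to pass from $H_{q_0}$ to $G+\Delta$. Let $b=n^{-1/2}\sum_{t>n-q_0}\xi_t$, which is independent of $H_{q_0}$. Symmetrization and the maximal inequality for Rademacher sums give $\mathbf E\|b\|_\infty\le C\sqrt{Lq_0/n}$. Outside an event of probability $\mathbb P(\|\Delta\|_\infty>r)+1/n$,
$$\|G+\Delta-H_{q_0}\|_\infty<r_b:=r+\|b\|_\infty+2L\sqrt{q_0/n}.$$

Take $A=A(B,0)$. If the last inequality holds and $H_{q_0}\notin\partial_{r_b}A$, then $v(G+\Delta)\in B$ is equivalent to $H_{q_0}\in A$. Lemma 4, applied conditionally on $b$, gives
$$\mathbb P(H_{q_0}\in\partial_{r_b}A)\le C(\gamma\,\mathbf Er_b+1/n)+3\rho .$$
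Finally, $|\mathbb P(H_{q_0}\in A)-\mathbb P(v(Z)\in B)|\le\rho+2/n$ by Lemma 2. Adding these errors proves the claim. Q.E.D.

### 4.2. Finite-Sample Distribution

**Theorem 1.** *There is an absolute constant $C$ such that, under **A1** to **A3**, for all $n$ and $N$ and every BCRP,*
$$\sup_{B\in\mathcal B}\big|\mathbb P(w_n^*\in B)-\mathbb P(w_n^\diamond\in B)\big|\le\frac{C\,s^{7/2}\log^{16}(n(N+1))}{\kappa^7\sqrt n}.$$

*Proof:* For a suitable absolute constant $C_0$, the following statements hold together with probability at least $1-C/\sqrt n$:
$$\begin{gathered}\max_t\|\eta_t\|_\infty\le n^{1/4},\qquad\sum_t\|\eta_t\|_\infty^4\le2n,\qquad\|G\|_\infty\le C_0L,\\ \max_{i,j}\Big|\frac1n\sum_t\eta_{it}\eta_{jt}-\mathbf E(\eta_{i1}\eta_{j1})\Big|\le\frac{C_0L}{\sqrt n}.\end{gathered} \tag{10}$$

The first follows from $\mathbf E\|\eta_t\|_\infty^6=1$ and a union bound. For the others, truncate at $\|\eta_t\|_\infty\le n^{1/4}$. The truncated fourth powers have mean at most 1 and variance at most $\sqrt n$, so Chebyshev's inequality gives the second statement. The truncated components and their pairwise products are bounded by $\sqrt n$ and have variance at most 1. Truncation changes their means by at most $1/n$. Bernstein's inequality and a union bound give the last two statements.

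We work on the event (10). By (2), we may assume that $\tau\le n^{1/4}/2$, since otherwise the theorem is trivial. In terms of $x=\theta(w-w^*)$, the BCRP maximizes the concave function
$$\ell(x)=\sum_t\log(1+y_t),\qquad y_t=x'\eta_t/\sqrt n,$$
over $\mathcal K-v^*$.

Suppose that $x$ is feasible, $\ell(x)\ge0$ and $\|x\|_1\le\tau$. Then $|y_t|\le1/2$, and so $\log(1+y_t)\le y_t-y_t^2/3$. This gives
$$\sum_ty_t^2\le3x'(\sqrt n\mu+G)\le3C_0L\|x\|_1, \tag{11}$$
and Lemma 1 applies with $g=G$. By (10),
$$x'Qx\le\sum_ty_t^2+C_0L\|x\|_1^2/\sqrt n\le4C_0L\|x\|_1 .$$
Lemma 1 now yields $\|x\|_1\le16C_0|J|L/\kappa$.

If $\tau<2\theta$, this excludes $\|x\|_1=\tau$. By concavity and $\ell(\mathbf 0)=0$, every maximizer then satisfies $\|x\|_1\le\tau$. If $\tau=2\theta$, that inequality holds for all feasible points.

Now let $x=\theta(w_n^*-w^*)$, and define $\Delta=\nabla\ell(x)-(\sqrt n\mu+G-Qx)$. The first-order conditions for $\ell$ at $x$ are exactly those of (3) with $g=G+\Delta$. Hence
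$$\theta w_n^*=v(G+\Delta).$$
From $1/(1+y)=1-y+y^2/(1+y)$, we get
$$\Delta=\Big(\mathbf E(\eta_1\eta_1')-\frac1n\sum_t\eta_t\eta_t'\Big)x-\mu\mu'x+\frac1{\sqrt n}\sum_t\frac{\eta_ty_t^2}{1+y_t}. \tag{12}$$

By (10) and Lemma 1, each of the first two terms has $\|\cdot\|_\infty$-norm at most $C_0L\tau/\sqrt n$. For the third, use $|y_t|\le\tau\|\eta_t\|_\infty/\sqrt n$, the Cauchy–Schwarz inequality and (11). Its norm is at most
$$\frac{2\tau}n\Big(\sum_t\|\eta_t\|_\infty^4\Big)^{1/2}\Big(\sum_ty_t^2\Big)^{1/2}\le\frac{C\tau^{3/2}L^{1/2}}{\sqrt n}.$$
Thus $\|\Delta\|_\infty\le Ck^{3/2}/\sqrt n$ on the event (10). Proposition 1 bounds the error by
$$\frac{C\gamma ML^2}{\sqrt n}=\frac{Ck^{7/2}L^{17/2}}{\kappa^3\sqrt n},$$
and (2) completes the proof. Q.E.D.

Taking unions of faces shows that the same bound holds for the total variation distance between the laws of the supports of $w_n^*$ and $w_n^\diamond$. For a fixed market, we obtain a rate in Frahm's Theorem 7.

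**Corollary 1.** *Fix a market that satisfies **A1** to **A3** and $\mathbf E(X/w^{*\prime}X)=\mathbf 1$. Let $\zeta^*$ maximize $\zeta'\Xi-\frac12\zeta'\mathbf{Var}(U)\zeta$ over the tangent cone of $\mathcal S$ at $w^*$. Then, uniformly over all convex Borel sets $B$,*
$$\mathbb P\big(\sqrt n(w_n^*-w^*)\in B\big)-\mathbb P(\zeta^*\in B)=O\big(n^{-1/2}\log^{16}n\big).$$

*Proof:* Here $\mathbf E(U)=\mathbf 0$. Therefore $\sqrt n(w_n^\diamond-w^*)=\zeta^*$ whenever $w^*+\zeta^*/\sqrt n\in\mathcal S$. Since $\|\zeta^*\|_2\le2\|\Xi\|_2/(\kappa\sigma^2)$, this condition fails with exponentially small probability. Apply Theorem 1 with $s\le N+1$. Q.E.D.

The vector $\zeta^*$ is Frahm's limit, because $\zeta'U=\zeta'X/w^{*\prime}X$ whenever $\mathbf 1'\zeta=0$.

## 5. The Mean-Variance Estimator

An MVE $w_n^\star$ is a measurable maximizer of $\sum_t\big(w'R_t-\frac12(w'R_t)^2\big)$ over $\mathcal S$. The next result covers both estimators, under conditions that do not refer to the LOP.

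**Corollary 2.** *Assume **A1**, and write $R=X-\mathbf 1$. Suppose that $\|R\|_\infty\le h\le1/2$ and that, for some $\alpha>0$ and all $z\in\mathbb G$,*
$$\mathbf{Var}(z'R)\ge\alpha h^2\|z\|_2^2\qquad\text{and}\qquad\big(\mathbf E(z'R)\big)^2\le\mathbf{Var}(z'R).$$
*Then both $\hat w=w_n^*$ and $\hat w=w_n^\star$ satisfy*
$$\sup_{B\in\mathcal B}\big|\mathbb P(\hat w\in B)-\mathbb P(w_n^\diamond\in B)\big|\le\frac{C(1+h\sqrt n)^4\log^{16}(n(N+1))}{\alpha^7\sqrt n}.$$

*Proof:* Clearly $\sigma\le2h$ and $\alpha\le1$. For $y\in\mathbb G$, let $a=\mathbf E(y'U)$ and $z=y-aw^*$. Since $w^{*\prime}X\le3/2$,
$$\mathbf{Var}(y'U)\ge\tfrac49\,\mathbf E(z'R-a)^2\ge\tfrac4{27}\big(\mathbf{Var}(z'R)+a^2\big)\ge\tfrac2{27}\,\alpha h^2\|y\|_2^2 .$$
The middle step uses the bound on the Sharpe ratio. Thus $\kappa\ge\alpha/54$ and $\sigma^2\ge2\alpha h^2/27$. Theorem 1 now covers the BCRP.

For the MVE, let $x=\theta(w_n^\star-w^*)$ and work on the event (10). The logarithmic and quadratic objectives differ by at most $nh^3$ on $\mathcal S$. Hence $\ell(x)\ge-2nh^3$. Together with $\ell(x)\le x'(\sqrt n\mu+G)$, this gives
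$$\sqrt n|\mu'x|\le2C_0L\theta+2nh^3 .$$
Moreover, $1+y_t\ge1/3$ and $\|x\|_1\le2\theta$. The expression (12) is therefore bounded in norm by $C(1+h\sqrt n)^2L/\sqrt n$.

The gradients of the two objectives with respect to $x$ differ by at most $2nh^3/\theta\le C\alpha^{-1/2}h^2\sqrt n$. It follows that $\theta w_n^\star=v(G+\Delta')$, where
$$\|\Delta'\|_\infty\le C\alpha^{-1/2}(1+h\sqrt n)^2L/\sqrt n .$$
Apply Proposition 1 with $k\le C(1+h\sqrt n)L$. Q.E.D.

## 6. Some Practical Remarks

### 6.1. Sharpness

Let $N=1$, and let the risky price relative equal $e^h$ or $e^{-h}$ with probability $1/2$ each. Then $w^*=(1/2,1/2)$, $\sigma=2\tanh(h/2)$, $\kappa=1$ and $s\le2$. Theorem 1 thus holds uniformly in $h>0$.

For even $n$, the BCRP equals $w^*$ whenever up and down moves are equally frequent. This has probability at least $(2n)^{-1/2}$, whereas $\mathbb P(w_n^\diamond=w^*)=0$. The power of $n$ in Theorem 1 is therefore optimal.

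The same example shows that the correction is necessary. The uncorrected approximation of the risky weight is $\mathcal N(1/2,1/(n\sigma^2))$. If $h\sqrt n\to0$, it falls outside $[0,1]$ with probability tending to 1.

### 6.2. Limitations

Frahm's theorem allows serial dependence and requires only second moments, together with high-level regularity conditions. Theorem 1 strengthens its conclusion for i.i.d. data with sixth moments. It says nothing about dependent data. The analysis of Battey et al. (2024) for two-component mixtures shows that boundary behavior changes once second moments fail.

The exponents of $s$, $\kappa$ and the logarithm are not claimed to be optimal, and the constant is not computed. The bound is uninformative once $s$ reaches the order $n^{1/7}$. It therefore does not certify the accuracy of a particular simulation at customary sample sizes. The Gaussian portfolio also depends on unknown moments, so the theorem does not by itself provide a feasible confidence region.

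## 7. Conclusion

For i.i.d. markets that satisfy the moment and eigenvalue assumptions, the limit theorem for the BCRP can be replaced by a finite-sample bound of nearly optimal order in $n$. The bound covers both the weights and the choice of assets, wherever the LOP lies in the simplex.

The dimension enters mildly because the short-selling constraints keep the Gaussian portfolio on faces of small dimension, even if the LOP is fully diversified. Whether comparable bounds hold under serial dependence, and how large $s$ may be, remain open.

## A. Proof of Lemma 3

By scaling, we may assume that $\delta=1$ and $\|b\|_\infty\le1$. Let $F'=F\setminus\{0\}$. By (P2), each piece has the form
$$A_F=\{g:\ g_{F'}\in D_F,\ \ g_i\le l_i(g_{F'})\text{ for all risky }i\notin F\},$$
with affine functions $l_i$. If $0\notin F$, the condition on $\nu_0^F$ is included in $D_F$.

Let $\Phi$ be the standard normal distribution function. Integrating out the coordinates outside $F$ gives
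$$u_F(g)=\int_{D_F}p\,dy,\qquad p=(2\pi)^{-|F'|/2}e^{-\Lambda},$$
where
$$\Lambda=\sum_{i\in F'}\frac{(y_i-g_i)^2}2-\sum_{i\ge1,\ i\notin F}\log\Phi\big(l_i(y)-g_i\big)\ \ge0 .$$
If $F'$ is empty, the integral is over a one-point space.

For $j=1,2,3$ and all real $z$,
$$|(\log\Phi)^{(j)}(z)|\le CL^{j/2}\big(-\log\Phi(z)+1/N\big).$$
Indeed, the left side is at most

- $C(1+|z|)$ for $z\le0$,
- $C(1+z)^j(1-\Phi(z))$ for $0\le z\le2\sqrt L$, and
- $Ce^{-z^2/4}\le C/N$ for $z>2\sqrt L$.

Write $\Lambda^{(j)}$ for the $j$th derivative of $\Lambda$ with respect to $g$ in the direction $b$, or in the direction $b_F$ when proving (5). Summing over the coordinates, we obtain
$$|\Lambda^{(j)}|\le CL^{j/2}(k+\Lambda),\qquad j=1,2,3. \tag{13}$$
This bound also justifies differentiation under the integral.

First consider the region $\Lambda>12kL$. There, the first three derivatives of $p$ are bounded by
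$$C\Lambda^5p\le Ce^{-3kL}(2\pi)^{-|F'|/2}e^{-\Lambda/2}.$$
The integral of this bound is at most $C2^{k/2}e^{-3kL}$. There are at most $(N+1)^k\le e^{kL}$ faces with $|F|\le k$, so these regions contribute at most $C$ in total.

Let $\int^*$ denote integration over $D_F\cap\{\Lambda\le12kL\}$, followed by summation over $F$. The pieces are disjoint, so $\int^*p\le1$. Together with (13) for $j=1$, this proves (5).

For (6), put $a_0=1/(\sqrt kL)$. On the region $\Lambda\le12kL$, inequality (13) and Gronwall's lemma show that $k+\Lambda(g+ab)\le CkL$ for $|a|\le a_0$. The second derivative along this segment is thus at most $CkL^2$, and
$$\Lambda(g+ab)\le\Lambda(g)+a\Lambda^{(1)}(g)+C .$$
It follows that
$$\int^*e^{-a\Lambda^{(1)}}p\le C\sum_Fu_F(g+ab)\le C .$$
Taking $a=\pm a_0$ gives $\int^*|\Lambda^{(1)}|^jp\le Ca_0^{-j}$ for $j\le3$. Now
$$|\partial_b^3p|\le\big(|\Lambda^{(1)}|^3+3|\Lambda^{(1)}\Lambda^{(2)}|+|\Lambda^{(3)}|\big)p .$$
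Combining these estimates with (13), we obtain $|\partial_b^3u(g)|\le Ck^{3/2}L^3$ for every $g$.

Finally, suppose that $g\notin\partial_LA$. Then the indicator of $A$ is constant on the ball of radius $L$ about $g$. Subtract this constant, differentiate the Gaussian density three times, and apply the Cauchy–Schwarz inequality. Since $L\ge12$,
$$|\partial_b^3u(g)|\le C\|b\|_2^3\,\mathbb P(\|\epsilon\|_\infty\ge L)^{1/2}\le CN^2e^{-L^2/4}\le C/n .$$
Q.E.D.
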